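\documentclass[runningheads,a4paper]{llncs}

\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage{algorithmic}

\def\A{{\bf A}} \def\B{{\bf B}} \def\C{{\bf C}} \def\D{{\bf D}}
\def\E{{\bf E}} \def\F{{\bf F}} \def\G{{\bf G}} \def\HH{{\bf H}}
\def\I{{\bf I}} \def\J{{\bf J}} \def\K{{\bf K}} \def\LL{{\bf L}}
\def\M{{\bf M}} \def\PP{{\bf P}} \def\Q{{\bf Q}} \def\T{{\bf T}}
\def\U{{\bf U}} \def\W{{\bf W}} \def\X{{\bf X}} \def\Y{{\bf Y}}
\def\rr{{\bf r}} \def\uu{{\bf u}} \def\vv{{\bf v}} \def\w{{\bf w}}
\def\x{{\bf x}} \def\y{{\bf y}} \def\0{{\bf 0}}
\def\OM{{\mathcal O}} \def\SM{{\mathcal S}}
\def\RB{{\mathbb R}} \def\EB{{\mathbb E}} \def\PB{{\mathbb P}}
\def\bet{{\boldsymbol\beta}} \def\bxi{{\boldsymbol\xi}}
\def\ph{{\boldsymbol\phi}} \def\Ph{{\boldsymbol\Phi}} \def\Pj{{\boldsymbol\Pi}}
\def\argmin{\mathop{\rm argmin}}
\def\lsr{\mathrm{lsr}} \def\free{\mathrm{free}}
\def\tr{\mathop{\rm tr}\nolimits} \def\diag{\mathsf{diag}}

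\begin{document}

\mainmatter

\title{Sharp Limits on Repeated Row Sampling for $\ell_2$ Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Sharp Limits on Repeated Row Sampling}
\institute{}
\maketitle

\begin{abstract}
A least squares problem with data $\X\in\RB^{n\times d}$ and responses $\y\in\RB^n$
can be approximated by solving it on $c$ reweighted rows.
Wang (2014) proved error bounds for this method that hold with constant probability,
and proposed to raise the probability by taking $t$ samples and keeping the solution with the smallest residual.
We ask how large $c$ and $t$ must be for this procedure never to fail,
that is, for the best of $t$ fixed samples to have accuracy $1+\epsilon$ for every $\y$.

We show that the answer is $c=(1+o(1))\,(\sqrt d+\sqrt{n/t})^2/\epsilon$ as $\epsilon\to0$.
If $\X$ is Gaussian, $c\ll n$ and $d\gg\epsilon^{-1}\ln(nt)$, then no choice of rows and weights does better.
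Conversely, a polynomial time algorithm attains this sample size for every matrix, with no logarithmic factor.
The same formula determines how much randomness a row sampler needs in order to succeed with positive probability.
\end{abstract}

\section{Introduction} \label{sec:introduction}

Let $\X\in\RB^{n\times d}$ have rank $d$, and let $\y\in\RB^n$.
Least squares regression (LSR) computes
\begin{equation} \label{eq:lsr}
\bet_{\lsr}\;=\;\argmin_{\bet\in\RB^d}\|\y-\X\bet\|_2^2 .
\end{equation}
By a {\it sample of $c$ rows} we mean a nonnegative diagonal matrix $\W\in\RB^{n\times n}$
with at most $c$ nonzero entries such that $\X^T\W\X$ is invertible.
Its solution is
\begin{equation} \label{eq:sampled}
\tilde\bet_\W\;=\;\argmin_{\bet\in\RB^d}\big\|\W^{1/2}(\y-\X\bet)\big\|_2^2 ,
\end{equation}
and the goal is the inequality
\begin{equation} \label{eq:goal}
\|\y-\X\tilde\bet_\W\|_2^2\;\leq\;(1+\epsilon)\,\|\y-\X\bet_{\lsr}\|_2^2 .
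\end{equation}

Wang \cite{wang2014} showed that leverage score sampling with $c=\OM(d\log d+d/\epsilon)$
gives (\ref{eq:goal}) with probability $0.8$,
and that uniform sampling from an incoherent matrix gives the ratio $2+\epsilon$ with positive probability.
He then observed that one can draw $t$ samples and keep the best solution,
which makes the failure probability exponentially small in $t$.

That probability refers to one $\y$, fixed before the samples are drawn.
The strongest possible improvement would be a guarantee that holds for all $\y$ at once.
We call a family of at most $t$ samples of $c$ rows a {\it $(c,t,\epsilon)$-list} for $\X$
if for every $\y\in\RB^n$ some member satisfies (\ref{eq:goal}).
The list may depend on $\X$ in any way. It has two costs.
\begin{itemize}
\item {\bf Sample Size.}
    The number $c$ is the size of each problem (\ref{eq:sampled}).
\item {\bf List Size.}
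    The number $t$ counts repetitions. It also measures randomness:
    if a sampler uses $\log_2 t$ random bits and achieves (\ref{eq:goal}) with positive probability for each $\y$,
    then its possible outputs form a list.
\end{itemize}

\subsection{Contributions}

We determine the worst-case tradeoff between these costs, including the leading constant:
\begin{equation} \label{eq:answer}
c\;=\;(1+o(1))\,\frac{\big(\sqrt d+\sqrt{n/t}\big)^2}{\epsilon}.
\end{equation}
The two extreme cases were known up to constant factors.
For $t=1$ the worst-case ratio is of order $n/c$ \cite{boutsidis2013}.
With unlimited randomness and constant success probability, the sample size is of order $d/\epsilon$ \cite{chen2019}.
We know of no earlier tradeoff between $c$ and $t$ for regression.

Theorem~\ref{thm:incoherent} gives a lower bound of about $\max\{d,\,n/t\}/\epsilon$ for every matrix with equal leverage scores.
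It is attained by a matrix of repeated coordinate vectors, the usual hard example for row sampling.
Theorem~\ref{thm:gaussian} shows that this example is not the worst one.
A Gaussian matrix requires the full amount (\ref{eq:answer}), which is up to four times larger.

Theorem~\ref{thm:upper} shows that (\ref{eq:answer}) suffices for every matrix.
For instance, $\lceil n/d\rceil$ samples of $(4+o(1))d/\epsilon$ rows serve all responses.
The construction, Algorithm~\ref{alg:list}, uses both schemes of \cite{wang2014}:
to leading order, its sampling rates are bounded in expectation by a mixture of
leverage score sampling and uniform sampling in the proportion $\sqrt d:\sqrt{n/t}$.

\begin{algorithm}[tb]
   \caption{Construction of a List of Samples.}
   \label{alg:list}
\algsetup{indent=2em}
\begin{small}
\begin{algorithmic}[1]
   \STATE {\bf Input:} the rows $\uu_1,\dots,\uu_n$ of an orthonormal basis $\U$ of the range of $\X$, $t$, $\epsilon$.
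   \STATE $\eta=\epsilon^{1/6}/4$, \ $h=(1-\eta)(1-2\eta)^2t\epsilon$, \ $z=h\sqrt{td}/(\sqrt{td}+\sqrt n)$, \ $b=h-z$;
   \STATE $\B\leftarrow z\I_{td}$, and $\LL_j\leftarrow\eta\I_d$ for $j\in[t]$;
   \FOR{$i=1$ to $n$}
   \STATE $\T=\I_t\otimes\uu_i$, \ $\K=\T^T(\B+b\T\T^T)^{-1}\T$, \ $p_i=\tr(\K)/(1-\eta)+1/b$;
   \STATE $s_j=\uu_i^T\LL_j^{-1}\uu_i$ and $q_j=\min\big\{1,\,\max\{p_i,\ 8\eta^{-2}\sqrt{K_{jj}},\ 4\eta^{-1}s_j\}\big\}$ for $j\in[t]$;
   \STATE Independently for $j\in[t]$, set $w_{ij}=1/q_j$ with probability $q_j$, else $w_{ij}=0$; \label{line:draw}
   \STATE Let $\bxi=(w_{ij}-1)_{j\in[t]}$; accept with probability $(1-\bxi^T\K\bxi)_+$, else go to line~\ref{line:draw};
   \STATE $\B\leftarrow\B+\T(b\I_t-\bxi\bxi^T)\T^T$, and $\LL_j\leftarrow\LL_j+(\xi_j+\eta)\uu_i\uu_i^T$ for $j\in[t]$;
   \ENDFOR
   \RETURN the samples $\W_j=\diag(w_{1j},\dots,w_{nj})$, except the $\lfloor\eta t\rfloor$ with most rows.
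\end{algorithmic}
\end{small}
\end{algorithm}

\section{Preliminaries and Previous Work}

We write $a_+=\max\{a,0\}$ and $[n]=\{1,\dots,n\}$.
The singular values of a matrix $\M$ are $\sigma_1(\M)\geq\sigma_2(\M)\geq\cdots$,
and $\M^\dagger$ is its pseudoinverse.
The Frobenius distance from $\M$ to the matrices of spectral norm at most $r$ is
\[
\Delta_r(\M)\;=\;\Big(\sum_k\big(\sigma_k(\M)-r\big)_+^2\Big)^{1/2}.
\]
It is $1$-Lipschitz in $\M$ and does not increase when $\M$ is multiplied by an orthogonal projection.

Let the columns of $\U\in\RB^{n\times d}$ be an orthonormal basis of the range of $\X$.
The rows of $\X$ and $\U$, viewed as column vectors, are $\x_i$ and $\uu_i$.
The {\it leverage scores} $l_i=\|\uu_i\|_2^2$ sum to $d$, and the {\it coherence} is $\mu=(n/d)\max_il_i$.

The following earlier work is closest to ours.
\begin{itemize}
\item {\bf Random Samples.}
    Leverage score sampling was analyzed in \cite{drineas2008,wang2014},
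    and its mixtures with uniform sampling in \cite{ma2015}.
    Chen and Price \cite{chen2019} removed the $d\log d$ term and proved an $\Omega(d/\epsilon)$ lower bound.
    Sharp constants are known for unweighted samples in fixed dimension \cite{borodow2026}
    and for random projections \cite{epperly2026}.
    These results do not limit the number of possible samples.
\item {\bf Deterministic Samples.}
    Boutsidis, Drineas and Magdon-Ismail \cite{boutsidis2013} showed that a single sample chosen without seeing $\y$
    can have ratio $n/c$, whereas $\OM(d/\epsilon)$ rows suffice if $\y$ is seen.
    In a list, $\y$ influences the sample only through a choice among $t$ options.
    For estimating the mean of a bounded function, the randomness of samplers is a classical subject \cite{canetti1995}.
\item {\bf Barrier Methods.}
    Algorithm~\ref{alg:list} builds on the method of Batson, Spielman and Srivastava \cite{batson2012},
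    randomized in \cite{lee2015}.
    Moving the barrier along the current row and controlling its expected inverse
    is an idea of Cohen, Musco and Pachocki \cite{cohen2020}.
    We add one barrier shared by all $t$ samples, and a rejection step that maintains it without losing a constant factor.
\item {\bf Spectral Lower Bounds.}
    Lemma~\ref{lem:edge} is a Gaussian analogue of the Alon--Boppana bound and of its versions for irregular graphs
    \cite{nilli1991,hoory2005}.
    Its proof uses the comparison with free probability in \cite{bandeira2023}.
\end{itemize}

\section{Main Results}

We begin with a lower bound that depends on $\X$ only through its coherence.

\begin{theorem}[Incoherent Matrices] \label{thm:incoherent}
Let $\X$ have coherence $\mu$, and let $\mu c\leq n/2$. If $\X$ has a $(c,t,\epsilon)$-list, then
\[
\epsilon\;\geq\;\bigg(1-2\sqrt{\frac{\ln(4t)}{d}}\bigg)\Big(\frac{n}{\mu c}-1\Big)\max\Big\{\frac1t,\ \frac dn\Big\}.
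\]
\end{theorem}

Suppose that $\mu=1$, $c=o(n)$ and $\ln(4t)=o(d)$.
Then samples with total size $tc\leq n$ cannot beat the ratio $2-o(1)$ on all responses.
In this sense the constant $2$ in the uniform sampling bound of \cite{wang2014} is a real barrier.

Theorem~\ref{thm:incoherent} is asymptotically tight for some matrices.
Take a projective plane of order $q$, with $t=q^2+q+1$ points and as many lines.
Let $\X$ contain one copy of $\I_d$ for each point, so that $n=td$.
For each line, sample the $c=(q+1)d$ rows belonging to its points, with unit weights.
If $\rr\in\RB^t$ has sum zero, then $\sum_L(\sum_{i\in L}r_i)^2=q\|\rr\|_2^2$, where $L$ runs over the lines.
Applying this to the residuals of each coordinate shows that the average ratio is $1+q/(q+1)^2$.
So this is a list with $\epsilon c<d=n/t$.
The next theorem shows that a Gaussian matrix of the same shape needs $\epsilon c\geq(4-o(1))d$.

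\begin{theorem}[The Sharp Lower Bound] \label{thm:gaussian}
Fix $\eta\in(0,1)$. Consider a sequence of parameters with
$\epsilon\to0$, $c/n\to0$, $\epsilon d/\ln(nt)\to\infty$, and
\[
d\;\leq\;c\;\leq\;(1-\eta)\,\frac{\big(\sqrt d+\sqrt{n/t}\big)^2}{\epsilon}.
\]
If $\X\in\RB^{n\times d}$ has independent $N(0,1)$ entries,
then the probability that $\X$ has a $(c,t,\epsilon)$-list tends to zero.
\end{theorem}

The matching upper bound needs no assumption on the matrix or its dimensions.

\begin{theorem}[The Matching Construction] \label{thm:upper}
For every $\X\in\RB^{n\times d}$ of rank $d$, every integer $t\geq1$ and every $\epsilon\in(0,1]$,
there is a $(c,t,\epsilon)$-list with
\[
c\;\leq\;\big(1+\OM(\epsilon^{1/6})\big)\,\frac{\big(\sqrt d+\sqrt{n/t}\big)^2}{\epsilon},
\]
where the implied constant is absolute.
For every $\y$, inequality (\ref{eq:goal}) even holds on average over the list.
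Repeating Algorithm~\ref{alg:list} finds such a list
with an expected number of arithmetic operations polynomial in $n$, $t$ and $1/\epsilon$.
\end{theorem}

Theorems~\ref{thm:gaussian} and~\ref{thm:upper} prove (\ref{eq:answer}) for the worst $n\times d$ matrix
whenever $\epsilon\to0$ and $\epsilon t$, $\epsilon n/d$ and $\epsilon d/\ln(nt)$ tend to infinity.
The conditions on $\epsilon t$ and $\epsilon n/d$ just say that (\ref{eq:answer}) is $o(n)$.
We do not determine the tradeoff for smaller $d$.

In this regime, if $c=ad/\epsilon$ for a fixed $a>1$, the smallest list size is
\[
t\;=\;(1+o(1))\,\frac{n}{(\sqrt a-1)^2\,d}.
\]
Certainty is therefore expensive in repetitions, while randomness is cheap.
One uniform choice among this many samples gives expected ratio $1+\epsilon$,
and a sampler with asymptotically fewer outcomes fails with probability one on some input.

\section{Proof}

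Section~\ref{sec:lemmas} states the known results that we use and proves a lemma on Gaussian matrices.
Sections~\ref{sec:incoherent}, \ref{sec:gaussian} and~\ref{sec:upper} prove the three theorems in order.

\subsection{Key Lemmas} \label{sec:lemmas}

Lemma~\ref{lem:excess} is used in all three proofs.
It follows from the normal equations and Pythagoras' theorem; see \cite{drineas2011,wang2014}.
The other lemmas are needed only for Theorem~\ref{thm:gaussian}.

\begin{lemma}[Excess Error] \label{lem:excess}
For a sample $\W$, let $\PP=(\X^T\W\X)^{-1}\X^T\W$ and $\Q=(\U^T\W\U)^{-1}\U^T\W$.
With $\rr=\y-\X\bet_{\lsr}$,
\[
\|\y-\X\tilde\bet_\W\|_2^2-\|\rr\|_2^2
\;=\;\|\X(\PP-\X^\dagger)\y\|_2^2
\;=\;\|(\Q-\U^T)\y\|_2^2
\;=\;\|\Q\rr\|_2^2 .
\]
\end{lemma}

\begin{lemma}[Gaussian Estimates \cite{davidson2001,gordon1985,laurent2000}] \label{lem:gauss}
Let $\G\in\RB^{n\times d}$, $n\geq d$, and $g_1,g_2,\dots$ consist of independent $N(0,1)$ variables.
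\begin{enumerate}
\item[(i)] An $L$-Lipschitz function of $\G$ has variance at most $L^2$.
    It deviates from its mean, or from its median, by more than $\tau$ in a given direction
    with probability at most $e^{-\tau^2/(2L^2)}$.
\item[(ii)] $\EB\,\sigma_d(\G)\geq\sqrt n-\sqrt d$, and $\EB\|\D\G\|_2\leq\|\D\|_F+\sqrt d\,\|\D\|_2$ for every fixed $\D$.
\item[(iii)] If $0\leq\lambda_k\leq\lambda$ and $s=\sum_k\lambda_k$, then
    $\PB\{\sum_k\lambda_kg_k^2\leq(1-\delta)s\}\leq e^{-\delta^2s/(4\lambda)}$ for $\delta>0$.
\end{enumerate}
\end{lemma}

For a random matrix $\M$, let $v(\M)^2$ be the spectral norm of the covariance matrix of all its entries.

\begin{lemma}[The Free Model \cite{bandeira2023,haagerup2005}] \label{lem:free}
Let $\HH=\sum_kg_k\A_k$ with symmetric $\A_k\in\RB^{N\times N}$.
Put $\SM(\G)=\sum_k\A_k\G\A_k$ and $\sigma^2=\|\SM(\I)\|_2$.
Let $\HH_{\free}=\sum_k\A_k\otimes s_k$, where the $s_k$ are free standard semicircular elements with trace $\tau$.
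Then $\|\HH_{\free}\|\leq2\sigma$, and for every integer $p\geq1$,
\[
\Big|\big(\tfrac1N\,\EB\tr\HH^{2p}\big)^{\frac1{2p}}-\big(\tfrac1N(\tr\otimes\,\tau)\HH_{\free}^{2p}\big)^{\frac1{2p}}\Big|
\;\leq\;2p^{3/4}\sqrt{\sigma\,v(\HH)} .
\]
For nonreal $\zeta$, the matrix $\G(\zeta)=(\mathrm{id}\otimes\tau)(\zeta-\HH_{\free})^{-1}$ satisfies
\begin{equation} \label{eq:dyson}
\zeta\,\G(\zeta)\;=\;\I+\SM(\G(\zeta))\,\G(\zeta).
\end{equation}
\end{lemma}

The next lemma bounds the Frobenius norm of a Gaussian matrix whose singular values are essentially at most one.
The bound is attained asymptotically by matrices with independent, identically distributed entries.

\begin{lemma} \label{lem:edge}
For every $\delta>0$ there is $\gamma>0$ with the following property.
Let $\M\in\RB^{N_1\times N_2}$ have centered, jointly Gaussian entries, and let $N=N_1+N_2$.
If $v(\M)\leq\gamma$ and $\EB\,\Delta_1(\M)^2\leq\gamma N$, then
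\[
\EB\|\M\|_F^2\;\leq\;\big(N_1^{-1/2}+N_2^{-1/2}\big)^{-2}+\delta N .
\]
\end{lemma}

\begin{proof}
Suppose that there is a sequence of counterexamples with $\gamma\to0$.

We first bound the variances.
Let $\Pj$ project onto the eigenvectors of $\EB\,\M\M^T$ with eigenvalue above $4$, and let $m$ be its rank. Then
\[
2\sqrt m\;\leq\;\big(\EB\|\Pj\M\|_F^2\big)^{1/2}\;\leq\;\sqrt m+\sqrt{\gamma N},
\]
so $\EB\|\Pj\M\|_F^2\leq4\gamma N$.
Replace $\M$ by $(\I-\Pj)\M$, and then do the same on the right.
This preserves the hypotheses and changes $\EB\|\M\|_F^2$ by $o(N)$.
We may thus assume that $\EB\,\M\M^T\preceq4\I$ and $\EB\,\M^T\M\preceq4\I$.

Apply Lemma~\ref{lem:free} to
$\HH=\big(\begin{smallmatrix}\0&\M\\ \M^T&\0\end{smallmatrix}\big)$,
which has $\sigma\leq2$ and $v(\HH)\to0$.
Along a subsequence, the spectral distributions of $\HH_{\free}$ converge to a measure on $[-4,4]$.
Odd moments vanish in both models, so by the method of moments the mean spectral distributions of $\HH$ have the same limit.
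Since $\EB\,\Delta_1(\M)^2=o(N)$, the limit is supported on $[-1,1]$.
Let $\bar\HH$ be $\HH_{\free}$ with its spectrum clipped to $[-1,1]$.
Then $\HH_{\free}-\bar\HH\to0$ in the normalized $L^2$ norm.

Fix $x>1$ and put $\G=(\mathrm{id}\otimes\tau)(x-\bar\HH)^{-1}$.
This matrix is real and positive definite, with norm at most $1/(x-1)$.
It is block diagonal, because even powers of $\HH_{\free}$ are block diagonal and $\mathrm{id}\otimes\tau$ annihilates odd powers.
For $\nu>0$, the resolvent identity gives
\[
N^{-1/2}\|\G(x+\mathrm i\nu)-\G\|_F\;\leq\;\frac{\nu}{(x-1)^2}+\frac{o(1)}{\nu(x-1)} .
\]
The map $\SM$ has norm at most $\sigma^2\leq4$ with respect to the Frobenius norm.
Letting $\nu\to0$ slowly in (\ref{eq:dyson}), we find that $x\G-\I-\SM(\G)\G$ has trace norm $o(N)$.

Choose orthonormal bases of $\RB^{N_1}$ and $\RB^{N_2}$, indexed by $a$ and $b$, that diagonalize $\G$.
Call its diagonal entries $G_a$ and $G_b$. In these bases put
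\[
s_{ab}=\EB M_{ab}^2,\qquad m_a=\sum_bs_{ab}G_aG_b,\qquad m_b=\sum_as_{ab}G_aG_b .
\]
The diagonal of the approximate equation reads $xG_a=1+m_a+e_a$ and $xG_b=1+m_b+e_b$,
where $\sum_a|e_a|+\sum_b|e_b|=o(N)$.
In particular $xG_a/(1+m_a)\geq(1-|e_a|)_+$, and likewise for $b$.

Let $\theta\in[0,1]$. When $s_{ab}>0$, H\"older's inequality gives
\[
\Big(\frac{\theta^3}{m_a}+\frac{(1-\theta)^3}{m_b}\Big)(m_a+1)(1+m_b)\;\geq\;\big(\theta+(1-\theta)\big)^3=1 .
\]
Therefore
\[
\sum_{a,b}s_{ab}\big(1-|e_a|-|e_b|\big)
\;\leq\;x^2\sum_{a,b}\frac{s_{ab}G_aG_b}{(1+m_a)(1+m_b)}
\;\leq\;x^2\big(\theta^3N_1+(1-\theta)^3N_2\big).
\]
The row and column sums of $(s_{ab})$ are at most $4$, so the left side is $\EB\|\M\|_F^2-o(N)$.
The minimum of the right side over $\theta$ is $x^2(N_1^{-1/2}+N_2^{-1/2})^{-2}$.
Taking $x$ close to $1$ gives a contradiction.
\qed
\end{proof}

\subsection{Proof of Theorem~\ref{thm:incoherent}} \label{sec:incoherent}

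\begin{proof}
Put $\lambda=n/(\mu c)-1\geq1$ and $\delta=2\sqrt{\ln(4t)/d}$. We may assume $\delta<1$.
For the $j$-th sample, let $\Q_j$ be as in Lemma~\ref{lem:excess}, let $\E_j=\Q_j-\U^T$,
and let $\D_j$ be the diagonal $0/1$ matrix of its rows.
Since $\Q_j$ is a left inverse of both $\U$ and $\D_j\U$,
\[
\E_j\E_j^T\;=\;\Q_j\Q_j^T-\I\;\succeq\;(\U^T\D_j\U)^{-1}-\I .
\]
The eigenvalues $\gamma_1,\dots,\gamma_d$ of $\U^T\D_j\U$ lie in $(0,1]$ and have mean at most $\mu c/n$.

Let $\y$ be a standard Gaussian vector in the sum of the row spaces of the $\E_j$.
This space has dimension $m\leq\min\{td,n\}$, and $\E_j\y$ has covariance $\E_j\E_j^T$.
For $a=\delta/\lambda\leq1$, the function $\gamma\mapsto\ln(1-a+a/\gamma)$ is convex and decreasing. Hence
\[
\EB\,e^{-a\|\E_j\y\|_2^2/2}\;\leq\;\prod_{k=1}^d\big(1-a+a/\gamma_k\big)^{-1/2}\;\leq\;(1+\delta)^{-d/2}.
\]
By Markov's inequality and $\ln(1+\delta)\geq\delta-\delta^2/2$,
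\[
\PB\big\{\|\E_j\y\|_2^2\leq(1-\delta)\lambda d\big\}\;\leq\;e^{-\delta^2d/4}\;=\;\frac1{4t}.
\]
Also $\|\y\|_2^2\leq m$ with probability at least $1/2$.
So some $\y$ has $\|\y\|_2^2\leq m$ and $\|\E_j\y\|_2^2>(1-\delta)\lambda d$ for all $j$.
Lemma~\ref{lem:excess} now gives $\epsilon m\geq(1-\delta)\lambda d$.
\qed
\end{proof}

\subsection{Proof of Theorem~\ref{thm:gaussian}} \label{sec:gaussian}

\begin{proof}
Since $\ln n=o(d)$ and $d=o(n)$, Lemma~\ref{lem:gauss} shows that with probability tending to one,
\begin{equation} \label{eq:basic}
\|\x_i\|_2^2=(1+o(1))\,d\ \text{ for all } i,\qquad \sigma_d^2(\X)\geq(1-o(1))\,n .
\end{equation}
Then $\mu\to1$, and Theorem~\ref{thm:incoherent} excludes a list unless $\epsilon c\geq(1-o(1))\max\{d,n/t\}$.
It suffices to treat subsequences on which $td/n\to\rho\in[0,\infty]$, and the cases $\rho=0$ and $\rho=\infty$ are now settled.
So we assume that $0<\rho<\infty$ and $c=\Theta(d/\epsilon)$. It follows that
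\begin{equation} \label{eq:entropy}
c/d\to\infty,\qquad c\ln n=o(d^2),\qquad tc\ln(nt)=o(nd).
\end{equation}
Below, the constants in $\OM$, $\Omega$ and $\Theta$ depend only on $\rho$ and $\eta$ unless a subscript is shown.
We fix a sufficiently small constant $\alpha=\alpha(\rho,\eta)\leq1/100$ and put
\[
\alpha'=\alpha e^{-1/\alpha^2},\qquad
\Lambda=\Big(1-\frac\eta2\Big)\frac{\big(\sqrt d+\sqrt{n/t}\big)^2}{n}=\Theta(d/n).
\]

\medskip\noindent{\it Step 1: Properties of $\X$ that hold for all choices of rows and weights.}
For $\Ph\in\RB^{t\times n}$ with columns $\Ph_i$, let $\M_\Ph(\X)\in\RB^{td\times n}$ have columns $\Ph_i\otimes\x_i$,
and put $f_\Ph(\X)=\Delta_{\sqrt\Lambda}(\M_\Ph(\X))$.
Call $\Ph$ {\it admissible} if it has at most $tc$ nonzero entries, these are multiples of $1/(nt)$ in $[0,1]$,
and $\|\Ph_i\|_2^2\leq9\Lambda/d$ for all $i$.
With probability tending to one, the following hold uniformly.
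\begin{enumerate}
\item[(A)] If $\vv\in[0,1]^n$ has at most $c$ nonzero entries, then $\Delta_{\|\vv\|_2+2\sqrt d}(\diag(\vv)\X)=o(d)$.
    In particular, only $o(d)$ singular values of $\diag(\vv)\X$ exceed $\|\vv\|_2+3\sqrt d$.
\item[(B)] Any $k\leq\alpha d$ rows of $\X$ form a matrix with $k-o(d)$ singular values at least $\sqrt d/2$.
\item[(C)] Every admissible $\Ph$ satisfies $f_\Ph(\X)\geq(\EB f_\Ph(\X')^2)^{1/2}-\sqrt{\alpha d}$,
    where $\X'$ is an independent copy of $\X$.
\end{enumerate}
To prove them, use (\ref{eq:entropy}) to choose $\tau=o(d)$ with $c\ln n=o(\tau^2)$.
For fixed $\vv$, the function in (A) is $1$-Lipschitz in $\X$ and has median zero by Lemma~\ref{lem:gauss}.
So it exceeds $\tau$ with probability at most $e^{-\tau^2/2}$.
Take a union bound over the $n^{\OM(c)}$ vectors whose entries are multiples of $1/n$.
Rounding a general $\vv$ down to such a vector changes $\diag(\vv)\X$ by $o(1)$ in Frobenius norm, which proves (A).

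For (B), apply the same argument to $(\sum_{j\leq k}(\frac34\sqrt d-\sigma_j)_+^2)^{1/2}$,
where the $\sigma_j$ are the singular values of the submatrix.
For (C), the function $f_\Ph$ is Lipschitz with constant $\max_i\|\Ph_i\|_2=\OM(n^{-1/2})$.
Each $\Ph$ therefore fails with probability $e^{-\Omega(\alpha nd)}$, and there are $(nt)^{\OM(tc)}=e^{o(nd)}$ of them.

From now on we fix an $\X$ with these properties and (\ref{eq:basic}), and any $t$ samples of $c$ rows.

\medskip\noindent{\it Step 2: The structure of one sample.}
Let $\W$ be a sample, let $\PP$ be as in Lemma~\ref{lem:excess}, and put $\F=\sqrt c\,(\PP-\X^\dagger)$.
We claim that one of the following holds.
\begin{itemize}
\item {\it Regular case.} There are a matrix $\J$ with $\|\J\|_2\leq1$
    and a nonnegative unit vector $\ph\in\RB^n$ with at most $c$ nonzero entries such that $\C=\J\F$ satisfies
    \begin{equation} \label{eq:regular}
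    \|\C\|_2=\OM_\alpha(1),\qquad \|\C-\X^T\diag(\ph)\|_F\leq5\sqrt{\alpha d}.
    \end{equation}
\item {\it Irregular case.} For all integers $m$ with $\alpha'd\leq m\leq\alpha d/2$,
    \begin{equation} \label{eq:irregular}
    \sigma_m^2(\F)\;\geq\;\frac{\alpha d}{3200\,m}.
    \end{equation}
\end{itemize}

For an integer $k\in[\alpha'd,\alpha d]$, rescale $\W$ so that its $k$-th largest weight is $1$. This does not change $\PP$.
Call the $k$ rows of largest weight heavy.
Let $\w\in[0,1]^n$ be the weight vector with the heavy entries set to zero, and let $s=\sum_iw_i$.
Split $\A=\X^T\W\X$ as $\A_1+\A_0$, where $\A_0=\X^T\diag(\w)\X$.
By (A), all but $o(d)$ eigenvalues of $\A_0$ are at most $a=(\sqrt s+3\sqrt d)^2$.
Put $R=\sqrt{ck/\alpha}$, and note that $R/d\to\infty$.

Suppose first that $s\geq R$ for some $k$.
Then $a=(1+o(1))s$ and $\|\w\|_2\geq s/\sqrt c\geq\sqrt{k/\alpha}$.
Let $\Pj$ project onto the intersection of three subspaces:
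the orthogonal complement of the heavy rows,
the span of the eigenvectors of $\A_0$ with eigenvalue at most $a$,
and the span of the right singular vectors of $\diag(\w)\X$ with singular value at most $\|\w\|_2+3\sqrt d$.
Its codimension is at most $k+o(d)\leq2k$, and $\|\A\Pj\|_2=\|\A_0\Pj\|_2\leq a$. Define
\[
\ph=\frac{\w}{\|\w\|_2},\qquad \J=\frac{s}{a\sqrt c\,\|\w\|_2}\,\Pj\A .
\]
Then $\|\J\|_2\leq1$ and $\sqrt c\,\J\PP=(s/a)\,\Pj\X^T\diag(\ph)$.
This matrix has spectral norm at most $1+3\sqrt{\alpha d/k}=\OM_\alpha(1)$. By (A),
\[
\|(\I-\Pj)\X^T\diag(\ph)\|_F
\;\leq\;\frac{\sqrt{2k}\,(\|\w\|_2+2\sqrt d)+o(d)}{\|\w\|_2}
\;\leq\;3\sqrt{2\alpha d}+o(\sqrt d).
\]
Finally, (\ref{eq:basic}) gives $\|\X^T\diag(\ph)\|_F=\OM(\sqrt d)$ and $\sqrt c\,\|\X^\dagger\|_2=o(1)$.
Together these bounds prove (\ref{eq:regular}).

Suppose instead that $s<R$ for every $k$, so that $a\leq2R$.
By (B), $\A_1$ has $k-o(d)$ eigenvalues at least $d/4$.
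Hence there is a subspace of dimension $k-o(d)$ on which
$\|\A_1\vv\|_2\geq(d/4)\|\vv\|_2$ and $\|\A_0\vv\|_2\leq2R\|\vv\|_2$.
On this subspace $\|\A\vv\|_2\leq(9R/d)\|\A_1\vv\|_2$,
so $\A_1\A^{-1}$ has $k-o(d)$ singular values at least $d/(9R)$.

Now $\A_1\A^{-1}=(\D\X)^T\PP^T$, where $\D$ is the diagonal $0/1$ matrix of the heavy rows.
By (A), only $o(d)$ singular values of $\D\X$ exceed $4\sqrt d$.
The inequality $\sigma_{i+j-1}(\M\M')\leq\sigma_i(\M)\sigma_j(\M')$ shows that
$\sqrt c\,\PP$ has $k-o(d)$ singular values at least $\sqrt{\alpha d/k}/36$.
As $\sqrt c\,\|\X^\dagger\|_2=o(1)$, the matrix $\F$ has at least $k/2$ singular values above $\sqrt{\alpha d/k}/40$.
Taking $k=2m$ proves (\ref{eq:irregular}).

\medskip\noindent{\it Step 3: The regular samples together.}
Write $\F_j$, $\C_j$ and $\ph_j$ for the objects of the $j$-th sample, and put $\ell=\lceil\alpha n\rceil$.
We claim that for every probability vector $(\pi_j)$ on the regular samples,
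the $\ell$ largest eigenvalues of $\sum_j\pi_j\C_j^T\C_j$ have mean at least $\Lambda$.

Suppose not. Stack the blocks $\sqrt{\pi_j}\,\C_j$ into $\hat\C\in\RB^{td\times n}$
and the rows $\sqrt{\pi_j}\,\ph_j^T$ into $\Ph\in\RB^{t\times n}$, using zeros for the other samples.
Then $\|\Ph\|_F=1$ and $\Delta_{\sqrt\Lambda}(\hat\C)^2\leq\ell\Lambda=\OM(\alpha d)$.
By (\ref{eq:regular}), also $f_\Ph(\X)^2=\OM(\alpha d)$.

If $\|\Ph_i\|_2^2>9\Lambda/d$, then the $i$-th column of $\M_\Ph(\X)$ has norm above $2\sqrt\Lambda$.
Such columns have total squared norm at most $4f_\Ph(\X)^2$.
Set the corresponding $\Ph_i$ to zero, which does not increase $f_\Ph(\X)$.
Then round all entries down to multiples of $1/(nt)$, which changes $\Ph$ by $o(1)$ in Frobenius norm.
We obtain an admissible $\Ph$ with $\|\Ph\|_F^2\geq1-\OM(\alpha)$ and $f_\Ph(\X)^2=\OM(\alpha d)$.

Consider the Gaussian matrix $\M=\M_\Ph(\X')/\sqrt\Lambda$.
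It has $v(\M)^2=\max_i\|\Ph_i\|_2^2/\Lambda\leq9/d$, and (C) gives $\EB\,\Delta_1(\M)^2=\OM(\alpha n)$. However,
\[
\EB\|\M\|_F^2\;=\;\frac{d\,\|\Ph\|_F^2}{\Lambda}
\;\geq\;\frac{1-\OM(\alpha)}{1-\eta/2}\,\big((td)^{-1/2}+n^{-1/2}\big)^{-2}.
\]
Since $td=\Theta(n)$, this contradicts Lemma~\ref{lem:edge} when $\alpha$ is small. The claim follows.

\medskip\noindent{\it Step 4: A response on which every sample fails.}
The mean of the $\ell$ largest eigenvalues of a symmetric matrix
is its largest inner product with a matrix $\Y$ such that $\0\preceq\Y\preceq\I/\ell$ and $\tr\Y=1$.
By Step~3 and the minimax theorem, one such $\Y$ has $\tr(\C_j\Y\C_j^T)\geq\Lambda$ for all regular $j$. Draw
\[
\y\;\sim\;N\Big(\0,\ \Y+\frac{\eta}{8n}\I\Big).
\]

If $j$ is regular, then $\|\F_j\y\|_2^2\geq\|\C_j\y\|_2^2$.
The right side is a weighted sum of squares of independent standard Gaussians,
with weights $\OM_\alpha(1/n)$ and total weight at least $\Lambda$.
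If $j$ is irregular, then by (\ref{eq:irregular}) $\|\F_j\y\|_2^2$ stochastically dominates such a sum with weights
$\frac{\eta}{8n}\cdot\frac{\alpha d}{3200m}$ for $\alpha'd\leq m\leq\alpha d/2$.
These weights are again $\OM_\alpha(1/n)$.
By the choice of $\alpha'$ their total is $\Omega(d/(\alpha n))$, which exceeds $\Lambda$ for small $\alpha$.

In both cases Lemma~\ref{lem:gauss}(iii) gives $\|\F_j\y\|_2^2\geq(1-\eta/8)\Lambda$
except with probability $e^{-\Omega_\alpha(d)}=o(1/t)$.
Also $\|\y\|_2^2\leq1+\eta/4$ with probability tending to one, by Chebyshev's inequality.
Fix a $\y$ with all these properties. By Lemma~\ref{lem:excess} and (\ref{eq:basic}), every sample has excess error at least
\[
(1-o(1))\Big(1-\frac\eta8\Big)\frac{n\Lambda}{c}
\;\geq\;(1-o(1))\Big(1-\frac\eta8\Big)\Big(1+\frac\eta2\Big)\epsilon
\;>\;\epsilon\,\|\y\|_2^2 .
\]
Since $\|\y\|_2\geq\|\y-\X\bet_{\lsr}\|_2$, no sample satisfies (\ref{eq:goal}).
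\qed
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}} \label{sec:upper}

\begin{proof}
We use the notation of Algorithm~\ref{alg:list}.
We first show that in each iteration $\B$ and all $\LL_j$ stay positive definite,
and that their inverses do not increase in conditional expectation.
Fix an iteration $i$ and condition on the past.
Let $\EB_0$ refer to the draw in line~\ref{line:draw}, and $\EB$ to the accepted draw.

\medskip\noindent{\it Step 1: The shared barrier.}
We have $\EB_0\,\bxi\bxi^T=\diag(1/q_j-1)\preceq\I/p_i$.
So the acceptance probability $a=\EB_0(1-\bxi^T\K\bxi)_+$ satisfies
\[
a\;\geq\;1-\frac{\tr\K}{p_i}\;\geq\;\max\Big\{\eta,\ \frac1{bp_i}\Big\}.
\]
An accepted $\bxi$ has $\bxi^T\K\bxi<1$, and the acceptance rule gives
\[
\EB\,\frac{\bxi\bxi^T}{1-\bxi^T\K\bxi}\;\preceq\;\frac{\EB_0\,\bxi\bxi^T}{a}\;\preceq\;b\,\I .
\]
Let $\bar\B=\B+b\T\T^T$.
The updated matrix $\B_{\rm new}=\bar\B-\T\bxi\bxi^T\T^T$ is positive definite because $\bxi^T\K\bxi<1$.
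By the Sherman--Morrison formula,
\[
\EB\,\B_{\rm new}^{-1}\;\preceq\;\bar\B^{-1}+b\,\bar\B^{-1}\T\T^T\bar\B^{-1}\;\preceq\;(\bar\B-b\T\T^T)^{-1}\;=\;\B^{-1}.
\]
The second inequality is $\I+\M\preceq(\I-\M)^{-1}$ for $\0\preceq\M\prec\I$.

\medskip\noindent{\it Step 2: The individual barriers.}
Fix $j$, and put $\omega=w_{ij}-1+\eta$ and $\kappa=\eta/4$.
If $q_j=1$, then $\omega=\eta$ and $\LL_j$ can only increase.
Let $q_j<1$.
The function $\vv\mapsto(1-\|\vv\|_2^2)_+$ is $2$-Lipschitz.
So switching $w_{ij}$ between its two values changes $(1-\bxi^T\K\bxi)_+$
by at most $2\sqrt{K_{jj}}/q_j\leq\eta^2/4\leq\kappa a$.
By Bayes' rule, the accepted draw satisfies
\begin{equation} \label{eq:marginal}
(1-\kappa)q_j\;\leq\;\PB\{w_{ij}\neq0\}\;\leq\;(1+\kappa)q_j .
\end{equation}
Hence $\EB\,\omega\geq\eta-\kappa=3\kappa$ and $\EB|\omega|\leq2+\kappa$.
Also $|\omega|s_j\leq s_j/q_j\leq\kappa$, so the updated $\LL_j$ is positive definite. Its inverse is
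\[
\LL_j^{-1}-\frac{\omega}{1+\omega s_j}\,\LL_j^{-1}\uu_i\uu_i^T\LL_j^{-1},
\quad\text{and}\quad
\EB\,\frac{\omega}{1+\omega s_j}\;\geq\;3\kappa-\frac{\kappa(2+\kappa)}{1-\kappa}\;\geq\;0 .
\]
This proves the assertion for $\LL_j$.

\medskip\noindent{\it Step 3: Accuracy.}
Recall that $\sum_i\uu_i\uu_i^T=\I$.
At termination $\LL_j=\U^T\W_j\U-(1-2\eta)\I\succ\0$.
Likewise $\B=h\I-\M\M^T\succ\0$, where the $i$-th column of $\M$ is the vector $\bxi\otimes\uu_i$ of iteration $i$.
Let $\y$ be arbitrary and $\rr=\y-\X\bet_{\lsr}$.
The $j$-th block of $\M\rr$ is $\U^T(\W_j-\I)\rr=\U^T\W_j\rr$. Therefore
\[
\sum_{j=1}^t\big\|(\U^T\W_j\U)^{-1}\U^T\W_j\rr\big\|_2^2
\;\leq\;\frac{h\,\|\rr\|_2^2}{(1-2\eta)^2}\;=\;(1-\eta)\,t\epsilon\,\|\rr\|_2^2 .
\]
At least $(1-\eta)t$ samples are returned.
By Lemma~\ref{lem:excess}, in every run they satisfy (\ref{eq:goal}) on average, for all $\y$.

\medskip\noindent{\it Step 4: Sample sizes.}
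Expectations now refer to the whole run. Put
\[
c_0\;=\;\frac{td}{z}+\frac nb\;=\;\frac{\big(\sqrt d+\sqrt{n/t}\big)^2}{(1-\eta)(1-2\eta)^2\,\epsilon}.
\]
By Steps~1 and~2, $\EB\,\B^{-1}\preceq\I/z$ and $\EB\,\LL_j^{-1}\preceq\I/\eta$ at all times.
So in iteration $i$ we have $\EB\tr\K\leq tl_i/z$ and $\EB\,s_j\leq l_i/\eta$.
In particular, $P=\sum_ip_i$ satisfies $\EB P\leq c_0/(1-\eta)$.

The inequality $x\leq p+x^2/(4p)$ gives
\[
q_j\;\leq\;p_i+e_{ij},\qquad e_{ij}=\frac{16K_{jj}}{\eta^4p_i}+\frac{4s_j}{\eta}.
\]
Since $\tr\K\leq p_i$ and $\epsilon=(4\eta)^6$,
\begin{equation} \label{eq:extra}
\frac1t\,\EB\sum_{i,j}e_{ij}\;\leq\;\frac{16n}{t\eta^4}+\frac{4d}{\eta^2}\;\leq\;\frac{16\epsilon c_0}{\eta^4}\;=\;\OM(\eta^2c_0).
\end{equation}

Let $N_j$ be the number of rows of $\W_j$, and let $V_j=\sum_i\PB\{w_{ij}\neq0\mid\text{past}\}$.
By (\ref{eq:marginal}), which is trivial when $q_j=1$, we have $V_j\leq(1+\eta)(P+\sum_ie_{ij})$.
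Orthogonality of martingale differences gives $\EB(N_j-V_j)^2\leq\EB V_j$.
So the average of $\EB|N_j-V_j|$ over $j$ is $\OM(\sqrt{c_0})$, which is $\OM(\eta^3c_0)$ because $c_0\geq1/\epsilon$.
Combining this with (\ref{eq:extra}), we see that
\[
Z\;=\;\frac1t\sum_{j=1}^t\big(N_j-(1+\eta)P\big)_+
\qquad\text{satisfies}\qquad \EB Z=\OM(\eta^2c_0).
\]

At most $\lfloor\eta t\rfloor$ samples have more than $(1+\eta)P+Z/\eta$ rows, and these are discarded.
The largest returned sample therefore has expected size at most $(1+\OM(\eta))c_0$.
By Markov's inequality, its size is at most $1+\eta$ times this bound with probability at least $\eta/(1+\eta)$.
We repeat the algorithm until that happens.
Each iteration needs at most $1/\eta$ draws in expectation, so the expected running time is polynomial.
\qed
\end{proof}

\end{document}
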